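# A short proof of the universal consistency of UC-PUAL

Claude

*Autonomous unpublished manuscript*

**Keywords:** Positive-unlabelled learning; Universal consistency; Universal kernel

## Abstract

UC-PUAL is a kernel classifier for positive-unlabelled (PU) data, and the main theorem about it asserts universal consistency. We give a short proof that works directly with the PU objective. One inequality yields consistency when the loss weight $c'$ tends to infinity more slowly than the smaller sample size $n$, with no assumption on covering numbers. A supplement treats $c'$ of the same order as $n$. The published statement also admits sequences with $c'/n$ unbounded, and we show that it is false for each of them. Thus, with the other hyper-parameters fixed, we prove the theorem on the whole range in which it holds.

## 1. Introduction

Positive-unlabelled (PU) learning seeks a binary classifier from some known positive instances and a pool of instances of unknown class. Wang, Zhu and Xue [1] proposed a kernel PU classifier, UC-PUAL. Their Theorem 1 states that its risk tends to the Bayes risk for every distribution.

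Their argument has two stages. The first replaces the PU objective by a supervised approximation that uses the hidden labels. The second follows Steinwart [2]: it partitions the domain, constructs a representative dataset, and derives contradictory bounds on the slack variables.

The difficulty particular to PU data is that the empirical loss is unbounded below, so the classifier can profit from sampling noise by taking very large scores. We therefore bound the noise and the norm penalty together, over the whole parameter space. This reduces the estimation problem to completing a square.

The contributions of this paper are as follows.

Firstly, we prove universal consistency in three short, self-contained steps when $c'=o(n)$. They need no approximating classifier, partition, covering number or concentration inequality.

Secondly, we extend the conclusion to $c'=O(n)$.

Finally, we show that this range cannot be enlarged. In particular, the literal statement in [1] needs a correction.

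## 2. Related work

### 2.1. Supervised kernel classifiers

Steinwart introduced universal kernels [3] and proved the consistency of support vector machines [2], including versions with an intercept [4]. Zhang [5] bounded the excess classification risk by the excess hinge risk. Our Lemma 1 is his argument, applied to the loss of UC-PUAL.

Our Lemma 2 also combines known ideas. They are the Rademacher calculation for kernel classes [6] and the contraction principle [7], with the proof of Meir and Zhang [8]. Keeping a negative quadratic inside the supremum is the idea of offset Rademacher complexity [9]; here the quadratic is the norm penalty.

### 2.2. PU classifiers

The unbiased PU loss is due to du Plessis, Niu and Sugiyama [10]. Niu et al. [11] and Kiryo et al. [12] gave Rademacher bounds over bounded classes, and [12] linked negative empirical loss to overfitting. Kwon et al. [13] analysed a PU classifier on a ball in a kernel space. Blanchard et al. [14] proved consistency of a penalised universal-kernel classifier under label noise.

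The usual route confines the minimiser to a ball and applies a deviation bound there. For UC-PUAL the deterministic radius has order $c'$, so this route reaches only $c'=o(\sqrt n)$ without further localisation. Our three-step proof needs no radius.

### 2.3. Detail of UC-PUAL

Let $(X,Y)$ take values in $S\times\{-1,1\}$, where $S$ is a compact subset of a Euclidean space. Let $P$ be the law of $X$, let $P_+$ be its law given $Y=1$, and let $\pi=\Pr[Y=1]>0$ be known. We observe independent i.i.d. samples of sizes $n_p$ from $P_+$ and $n_u$ from $P$, with empirical measures $\hat P_p$ and $\hat P_u$. Write $Ph=\int h\,dP$, and put
$$n_{pu}=n_p+n_u,\qquad n=\min(n_p,n_u).$$

Let $\phi:S\to H$ be the feature map of a *universal* kernel. This means that $\phi$ is continuous and the functions $\langle\beta,\phi(\cdot)\rangle$ are dense in $C(S)$ [3]; density is used in [1, Eq. (A.12)]. We may take the Hilbert space $H$ to be separable. For $\theta=(\beta,\beta_0)\in H\times\mathbb R$, define
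$$f_\theta=\langle\beta,\phi\rangle+\beta_0,\qquad \|\theta\|^2=\|\beta\|^2+\beta_0^2,\qquad \kappa^2=1+\max_S\|\phi\|^2 .$$

The loss is $l(t,1)=[1-t]_+$ and $l(t,-1)=|1+t|$. The difference $g(t)=l(t,1)-l(t,-1)$ has slopes $0,-2,-1$, with breaks at $t=\pm1$. The expected and empirical losses are
$$L(f)=\mathbb E\,l(f(X),Y)=P|1+f|+\pi P_+g(f),\qquad \hat L(f)=\hat P_u|1+f|+\pi\hat P_p\,g(f).$$
The local similarity term is
$$Q(f)=\frac{2}{n_{pu}}\sum_{i\sim j}w_{ij}\big(f(x_i)-f(x_j)\big)^2,$$
where $w_{ij}\in[0,1]$ are Gaussian weights and $i\sim j$ means that the two instances are mutual $K$-nearest neighbours. The sum has at most $Kn_{pu}$ terms, so $0\le Q(f)\le 8K\|f\|_\infty^2$.

Put $c'=2c/\lambda$. Divided by $c$, the objective in [1, Eqs. (A.1), (A.2)] is
$$J(\theta)=\hat L(f_\theta)+\frac{\|\beta\|^2}{c'}+\frac{Q(f_\theta)}{c}.$$
UC-PUAL classifies by the sign of $\hat f=f_{\hat\theta}$, where $\hat\theta=(\hat\beta,\hat\beta_0)$ is any measurably chosen global minimiser of $J$. Unless stated otherwise, $\lambda$ and $K$ are fixed, while $c$ varies with the sample sizes.

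## 3. Universal consistency

### 3.1. Bayes risk

Let $\mathcal R(f)=\Pr[\operatorname{sgn}f(X)\ne Y]$, with $\operatorname{sgn}0=1$. Put $\mu(x)=\mathbb E[Y\mid X=x]$. The Bayes classifier $f_B=\operatorname{sgn}\mu$ has risk $\mathcal R_{\rm Bayes}=(1-P|\mu|)/2$, and
$$\mathcal R(f)-\mathcal R_{\rm Bayes}=P\big(|\mu|\,\mathbf 1\{\operatorname{sgn}f\ne f_B\}\big).\tag{1}$$

### 3.2. Universal consistency of UC-PUAL

**Theorem 1.** *Let $S$ be compact and the kernel universal. Suppose that $n\to\infty$, $c'\to\infty$ and $c'=O(n)$. Then, for every distribution and every $\epsilon>0$,*
$$\Pr\big[\mathcal R(\hat f)-\mathcal R_{\rm Bayes}\le\epsilon\big]\to1 .$$
*If $c'=o(n)$, then $\lambda$ may also vary, provided that $c$ stays bounded away from zero.*

The proof is in Appendix A.

### 3.3. Comparison with the published statement

Let $\mathcal N(r)$ be the least number of sets of diameter at most $r$ that cover $S$, for the distance $\|\phi(x)-\phi(x')\|$. Since [1] works with the square of this distance, its hypotheses read
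$$\mathcal N(r)=O(r^{-2\alpha}),\qquad c'\to\infty,\qquad c'=O(n_{pu}^{\delta}),\qquad 0<\delta<1/\alpha.\tag{2}$$
Theorem 1 drops the covering hypothesis. The next result, proved in Appendix B, shows that the published statement fails for every sequence that Theorem 1 leaves out.

**Theorem 2.** *Take any sequence $(n_p,n_u,c')$ with $n\to\infty$ and $c'/n$ unbounded. There are a compact $S\subset\mathbb R$, a universal kernel with $\mathcal N(r)=O(r^{-\alpha})$ for every $\alpha>0$, and a distribution with $\mathcal R_{\rm Bayes}=0$, such that*
$$\limsup\ \Pr\big[\mathcal R(\hat f)\ge 1/13\big]>0 .$$

The published statement is therefore settled as follows.

| Sample sizes | Exponent in (2) | Status | Proof |
|---|---|---|---|
| $n_p\asymp n_u$ | $\delta<1$ | true | A.1–A.3 |
| $n_p\asymp n_u$ | $\delta=1$ | true | A.4 |
| $n_p\asymp n_u$ | $\delta>1$ | false in general | B |
| unrestricted | any $\delta>0$ | false in general | B, with $n_p=\lceil\log n_u\rceil$ |

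For comparable sample sizes, the first row is the entire published range whenever $\alpha\ge1$. This includes the Gaussian kernel on any domain with interior in two or more dimensions.

The step that fails in [1] is the assertion that UC-PUAL and its supervised approximation have the same limiting risk. The approximation itself is consistent for all $\delta<1/\alpha$, and Appendix C gives a short proof of that too.

## 4. Conclusion and future work

Keeping the penalty inside the deviation bound gives a direct proof that UC-PUAL is universally consistent. Among sequences with $c'\to\infty$, consistency holds for all universal kernels exactly when $c'=O(\min(n_p,n_u))$.

Like the analysis in [1], ours concerns global minimisers and a known class prior. Stationary points and estimated priors remain to be studied.

## Appendix A. Proof of universal consistency of UC-PUAL

### A.1. Step 1: From the loss to the risk

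Let $\bar f$ denote $f$ clipped to $[-1,1]$.

**Lemma 1.** *For every measurable $f$,*
$$\mathcal R(f)-\mathcal R_{\rm Bayes}\le L(\bar f)-2\mathcal R_{\rm Bayes}\le L(f)-2\mathcal R_{\rm Bayes}.$$
*Moreover, $\inf_\theta L(f_\theta)=2\mathcal R_{\rm Bayes}$.*

*Proof.* Clipping does not increase the loss, and $l(t,y)=1-yt$ for $|t|\le1$. Hence
$$L(\bar f)-2\mathcal R_{\rm Bayes}=P\big(|\mu|(1-f_B\bar f)\big).$$
The factor $1-f_B\bar f$ is non-negative, and it is at least $1$ where $\operatorname{sgn}f\neq f_B$. With (1), this gives the inequalities.

The same identity gives $L(f_B)=2\mathcal R_{\rm Bayes}$. Finally, $L$ is $1$-Lipschitz on $L^1(P)$, and the $f_\theta$ are dense in $C(S)$, hence in $L^1(P)$. ∎

### A.2. Step 2: A penalised deviation bound

**Lemma 2.** *Let $\hat\nu$ be the empirical measure of i.i.d. points $X_1,\dots,X_m$ from a law $\nu$ on $S$. If $\ell:\mathbb R\to\mathbb R$ is $\Lambda$-Lipschitz and $s>0$, then*
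$$\mathbb E\sup_\theta\big\{(\nu-\hat\nu)\ell(f_\theta)-s\|\theta\|^2\big\}\le\frac{\Lambda^2\kappa^2}{sm}.$$

*Proof.* Take an independent copy $(X_i')$ of the sample and independent uniform signs $\xi_i$. By Jensen's inequality and symmetry, the left side is at most
$$\mathbb E\sup_\theta\Big\{\frac1m\sum_i\xi_i\big[\ell(f_\theta(X_i'))-\ell(f_\theta(X_i))\big]-s\|\theta\|^2\Big\}.$$
Giving half of the penalty to each sample bounds this by
$$\mathbb E\sup_\theta\Big\{\frac2m\sum_i\xi_i\,\ell(f_\theta(X_i))-s\|\theta\|^2\Big\}.\tag{A.1}$$
For one sign $\xi$ and real functions $F,u$ of $\theta$,
$$\begin{aligned}
\mathbb E_\xi\sup_\theta\{F+\xi\ell(u)\}
&=\tfrac12\sup_{\theta,\theta'}\{F(\theta)+F(\theta')+\ell(u(\theta))-\ell(u(\theta'))\}\\
&\le\tfrac12\sup_{\theta,\theta'}\{F(\theta)+F(\theta')+\Lambda|u(\theta)-u(\theta')|\}
=\mathbb E_\xi\sup_\theta\{F+\xi\Lambda u\}.
\end{aligned}$$
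The last equality holds because $\theta$ and $\theta'$ can be exchanged. We may thus replace $\ell(t)$ by $\Lambda t$ in (A.1), one term at a time. With $W=\frac1m\sum_i\xi_i(\phi(X_i),1)$, the resulting bound is
$$\mathbb E\sup_\theta\{2\Lambda\langle\theta,W\rangle-s\|\theta\|^2\}=\frac{\Lambda^2}{s}\,\mathbb E\|W\|^2\le\frac{\Lambda^2\kappa^2}{sm}.\qquad∎$$

### A.3. Step 3: Proof of Theorem 1 for $c'=o(n)$

We first control the intercept, as is usual for support vector machines. If $|\beta_0|>1+\kappa\|\beta\|$, then $f_\theta>1$ everywhere or $f_\theta<-1$ everywhere. The slope of $J$ in $\beta_0$ is then $1-\pi$ or $-1$, respectively. Reducing $|\beta_0|$ to $1+\kappa\|\beta\|$ therefore neither increases $J$ nor changes the classifier.

So we may assume $|\hat\beta_0|\le1+\kappa\|\hat\beta\|$, which gives $\|\hat\theta\|^2\le3\kappa^2(1+\|\hat\beta\|^2)$.

Put $s=1/(9\kappa^2c')$. Fix any $\theta^*=(\beta^*,\beta_0^*)$ and write $f^*=f_{\theta^*}$. Since $Q\ge0$,
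$$\hat L(\hat f)+3s\|\hat\theta\|^2\le J(\hat\theta)+1/c'\le J(\theta^*)+1/c'.$$
Consequently,
$$L(\hat f)+s\|\hat\theta\|^2\le J(\theta^*)+\frac1{c'}+\sup_\theta\big\{L(f_\theta)-\hat L(f_\theta)-2s\|\theta\|^2\big\}.$$
Apply Lemma 2 to the unlabelled sample with $\ell(t)=|1+t|$, and to the positive sample with $\ell=\pi g$. The supremum then has mean at most $5\kappa^2/(sn)$. As $\mathbb E\hat L(f^*)=L(f^*)$, we obtain
$$\mathbb E\big[L(\hat f)+s\|\hat\theta\|^2\big]\le L(f^*)+\frac{1+\|\beta^*\|^2}{c'}+\frac{\mathbb EQ(f^*)}{c}+\frac{45\kappa^4c'}{n}.\tag{A.2}$$

The last three terms tend to zero, because $Q(f^*)\le8K\|f^*\|_\infty^2$, $c=\lambda c'/2\to\infty$ and $c'=o(n)$. Since $\theta^*$ is arbitrary, Lemma 1 gives $\mathbb E\mathcal R(\hat f)\to\mathcal R_{\rm Bayes}$. Markov's inequality completes the proof. ∎

### A.4. The remaining cases of Theorem 1

#### A.4.1. Varying $\lambda$

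Partition $S$ into $M$ sets of Euclidean diameter at most $r$. All but at most $KM$ instances share their set with at least $K$ others, and so have all their neighbours within distance $r$. If $\omega$ is the modulus of continuity of $\phi$, then
$$Q(f_\theta)\le2K\big(\omega(r)^2+4\kappa^2KM/n_{pu}\big)\|\beta\|^2 .$$
Since $r$ is arbitrary, uniformly over samples and over $\theta$,
$$Q(f_\theta)\le o(1)\,\|\beta\|^2.\tag{A.3}$$
Thus Step 3 needs only that $c$ is bounded away from zero.

#### A.4.2. An equicontinuity lemma

For any partition into $N$ cells $B$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_B|\hat\nu(B)-\nu(B)|\le\sum_B\sqrt{\nu(B)/m}\le\sqrt{N/m}.\tag{A.4}$$

**Lemma 3.** *Fix $A>0$. As $m\to\infty$ and $\epsilon\to0$, the supremum of*
$$\sqrt m\,\big|(\hat\nu-\nu)([f_\theta]_+-[f_{\theta'}]_+)\big|$$
*over $\|\theta\|,\|\theta'\|\le A$ with $\|f_\theta-f_{\theta'}\|_\infty\le\epsilon$ tends to zero in probability.*

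*Proof.* Suppose first that $\mathcal N(r)=O(r^{-2\alpha})$ with $\alpha<1$, as (2) requires when $\delta=1$. We use chaining as in Dudley [15]. The function $u=[f_\theta]_+-[f_{\theta'}]_+$ is bounded by $\epsilon$ and is $2A$-Lipschitz for the feature distance.

Take $2^{-j}$-nets $T_j$ of sizes $N_j=O(4^{\alpha j})$, and fix $i<k$. Let $q_k(x)$ be the nearest point of $T_k$ to $x$, and let $q_{j-1}(x)$ be the nearest point of $T_{j-1}$ to $q_j(x)$, breaking ties in a fixed order. Then
$$u=u\circ q_i+\sum_{j=i+1}^k(u\circ q_j-u\circ q_{j-1})+(u-u\circ q_k).$$
The $j$th summand depends only on $q_j(x)$ and is bounded by $4A2^{-j}$. Apply (A.4) and let $k\to\infty$. The supremum has mean at most
$$\epsilon\sqrt{N_i}+4A\sum_{j>i}2^{-j}\sqrt{N_j}.$$
The series converges, so it suffices to let $\epsilon\to0$ and then $i\to\infty$.

Three standard facts remove the covering hypothesis. The class $\{f_\theta:\|\theta\|\le A\}$ is Donsker, by the central limit theorem for bounded vectors in a separable Hilbert space [7, Ch. 10]. A Lipschitz function of a uniformly bounded Donsker class is Donsker [16, Theorem 2.10.6]. The empirical process of a Donsker class is asymptotically equicontinuous for the $L^2(\nu)$ distance [16, Section 2.1.2], which implies the lemma. ∎

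#### A.4.3. The boundary case $c'\asymp n$

By passing to subsequences, it remains to treat $c'/n\to\gamma\in(0,\infty)$ with $\lambda$ fixed. The right side of (A.2) is then bounded. So, for large $A$, with probability as close to one as desired, $\hat\theta$ lies in
$$\Theta_n=\{\theta:\|\theta\|\le A\sqrt n,\ L(f_\theta)\le A\}.$$
Define
$$L_0(f)=\mathbb E\big([-f(X)]_+\mathbf 1\{Y=1\}+|f(X)|\,\mathbf 1\{Y=-1\}\big).$$
This functional is positively homogeneous, and it satisfies $L_0\le L+1$ and $L(f+h)\le L(f)+L_0(h)$.

We claim that, for some $\epsilon_n\to0$, every $\theta\in\Theta_n$ has a companion $\theta'$ with
$$L_0(f_{\theta'})=0,\quad\|\theta'\|\le A\sqrt n,\quad\|\beta'\|^2\le\|\beta\|^2+\epsilon_nn,\quad\|f_{\theta'}-f_\theta\|_\infty\le\epsilon_n\sqrt n .$$
Otherwise, along a subsequence, some $\theta_n\in\Theta_n$ has no companion at a fixed tolerance $\epsilon>0$. Along a further subsequence, $\theta_n/\sqrt n$ converges weakly to some $\vartheta$. The functions $f_{\theta_n}/\sqrt n$ are equicontinuous, so they converge uniformly to $f_\vartheta$. Hence $L_0(f_\vartheta)\le\lim(A+1)/\sqrt n=0$. Norms are weakly lower semicontinuous, so $\sqrt n\,\vartheta$ is eventually a companion of $\theta_n$. This contradiction proves the claim.

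On the event $\hat\theta\in\Theta_n$, let $\theta'$ be a companion of $\hat\theta$. Put $\theta''=\theta^*+\theta'$ and $f''=f_{\theta''}$, so that $L(f'')\le L(f^*)$. With $Z=\hat L-L$, the inequality $J(\hat\theta)\le J(\theta'')$ gives
$$L(\hat f)\le L(f^*)+\frac{\|\beta''\|^2-\|\hat\beta\|^2}{c'}+\frac{Q(f'')}{c}+Z(f'')-Z(\hat f).$$
The first fraction is at most $(\epsilon_nn+O(\sqrt n))/c'=o(1)$. The second is $o(1)$ by (A.3).

Both losses are sums of functions $[\pm1\pm f]_+$. For $f=\hat f$ and $f=f''$, each of these equals $\sqrt n\,[f_\vartheta]_+$ with $\|\vartheta\|\le A+1$, once $n$ is large. Also $\|f''-\hat f\|_\infty=o(\sqrt n)$ and $n\le n_p,n_u$. Lemma 3 therefore gives $Z(f'')-Z(\hat f)\to0$ in probability.

Since $\theta^*$ is arbitrary, Lemma 1 completes the proof of Theorem 1. ∎

## Appendix B. Proof of Theorem 2

We construct a feature that profits from sampling noise at one positive point and makes the score oscillate on the negative class.

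### B.1. Step 1: Construction

Put $a_k=2^{-k^2}$. Choose a subsequence, with values $n_k$ and $c_k'$ of $n$ and $c'$, such that
$$n_k\ge4^k,\qquad c_k'\ge k^2n_k/a_k^2,\qquad n_{k+1}\ge(c_k')^2 .$$
Put $\epsilon_k=1/(k\sqrt{n_k})$, and let
$$C=\Big\{\sum_{k\ge1}t_k5^{-k}:t_k\in\{-1,0,1\}\Big\},\qquad S=C\cup\{1,2\}.$$
Take $\pi=1/2$. Positive instances are uniform on $\{1,2\}$, and negative instances lie in $C$ with independent uniform digits $t_k$. Thus $\mathcal R_{\rm Bayes}=0$.

A *level-$k$ cell* is one of the $3^k$ subsets of $C$ obtained by fixing $t_1,\dots,t_k$. The coordinates of $\phi:S\to\ell^2$ are:

- the indicators $\mathbf 1_{\{1\}}$ and $\mathbf 1_{\{2\}}$;
- the functions $(a_k/c_k')\mathbf 1_B$, for each $k$ and each level-$k$ cell $B$;
- the functions $\psi_k=a_k(\mathbf 1_{\{1\}}+\epsilon_kt_k\mathbf 1_C)$, for each $k$.

Each level-$k$ cell has feature diameter at most $2a_k$. Hence $\phi$ is continuous and $\mathcal N(2a_k)\le3^k+2$, which gives $\mathcal N(r)=O(r^{-\alpha})$ for every $\alpha>0$. The coordinates span the locally constant functions, so the kernel is universal.

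### B.2. Step 2: An event of non-vanishing probability

Work at stage $k\to\infty$, with $n=n_k$ and $c'=c_k'$. By independence and the central limit theorem, the event
$$\hat P_p\{1\}\ge\tfrac12+2n_p^{-1/2},\qquad\hat P_u\{1\}\le\tfrac14-n_u^{-1/2}$$
has a positive limiting probability. By (A.4), we can discard a part of vanishing probability so that also
$$\hat P_p\{2\}=\tfrac12+o(1),\qquad\sum_B|\hat P_u(B)-P(B)|=o(1),\tag{B.1}$$
where $B$ ranges over $\{1\}$, $\{2\}$ and the level-$k$ cells. We work on the resulting event, with $k$ large.

As a function of $f(z)$, the contribution of $z\in\{1,2\}$ to $\hat L$ has the three slopes
$$-\hat P_u\{z\},\qquad\hat P_u\{z\}-\hat P_p\{z\},\qquad\hat P_u\{z\}-\tfrac12\hat P_p\{z\}.$$
All three are at most $-n^{-1/2}$ for $z=1$, and at most $o(1)$ for $z=2$. The point $1$ occurs more than $K$ times, so no neighbour pair joins it to a different point.

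### B.3. Step 3: Oscillation of the minimiser

The functional $\hat L$ is $2$-Lipschitz in the supremum norm. Hence $J(\hat\theta)\le J(0,\hat\beta_0)$ gives $\|\hat\beta\|\le2\kappa c'$.

Let $b$ be the coefficient of $\psi_k$ in $\hat\beta$. Across a neighbour pair, $\psi_k$ changes by at most $2a_k\epsilon_k$ and $\hat f$ by at most $2\kappa\|\hat\beta\|$. So the derivative of $Q/c$ in $b$ is at most $64K\kappa^2a_k\epsilon_k/\lambda$. The right derivative of $J$ in $b$ is non-negative, and therefore
$$0\le\frac{2b}{c'}-\frac{a_k}{\sqrt n}+\Big(1+\frac{64K\kappa^2}{\lambda}\Big)a_k\epsilon_k .$$
For large $k$ this gives $b\ge c'a_k/(4\sqrt n)$. Hence $D:=ba_k\epsilon_k\ge k/4$.

On $C$, write
$$\hat f=F(t_1,\dots,t_{k-1})+Dt_k+\rho,$$
where $\rho$ collects the cell coordinates of level at least $k$ and the $\psi_j$ with $j>k$. At each point of $C$, these coordinates have squared norm at most $2\sum_{j\ge k}a_j^2/(c')^2\le(2a_k/c')^2$. Thus $|\rho|\le4\kappa a_k\to0$.

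It follows that $\hat f$ varies by less than $1$ on each level-$k$ cell. Also, among three cells sharing $t_1,\dots,t_{k-1}$, at most one meets $\{|\hat f|\le1\}$. The cells meeting this set therefore have total $P$-mass at most $1/6$.

### B.4. Step 4: Lower bound on the risk

The right derivative of $J$ in $\beta_0$ is also non-negative, so
$$0\le o(1)+\hat P_u(C\cap\{\hat f\ge-1\})-\hat P_u(C\cap\{\hat f<-1\}).$$
By (B.1) and $P(C)=1/2$, the level-$k$ cells meeting $\{\hat f\ge-1\}$ have total $P$-mass at least $1/4-o(1)$.

Remove those that meet $\{|\hat f|\le1\}$. Each remaining cell contains a point where $\hat f>1$, so $\hat f>0$ throughout it and the whole cell is misclassified. Hence
$$\mathcal R(\hat f)\ge\tfrac14-\tfrac16-o(1)=\tfrac1{12}-o(1).\qquad∎$$

## Appendix C. Consistency of the supervised approximation

This appendix is not needed for Theorems 1 and 2. The approximation in [1, Eq. (A.5)] minimises $\|\beta\|^2/c'+L_u(f_\theta)$, where $L_u$ is the average loss on the unlabelled sample with its true labels. We show that it is consistent under (2), with its sample size $n_u$ in place of $n_{pu}$.

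Let $f$ be the score of a minimiser. Comparison with $\theta=0$ gives $\|\beta\|^2\le c'$. Fix $\epsilon>0$ and partition $S$ into $N=O((c')^\alpha)=o(n_u)$ cells of feature diameter at most $\epsilon/\sqrt{c'}$.

The function $l(\bar f(x),y)=1-y\bar f(x)$ varies by at most $\epsilon$ on each of the corresponding $2N$ cells of $S\times\{-1,1\}$. Moreover, $L_u(\bar f)\le L_u(f)\le L_u(f^*)+\|\beta^*\|^2/c'$ for every $\theta^*$. By (A.4),
$$\mathbb EL(\bar f)\le L(f^*)+\|\beta^*\|^2/c'+2\epsilon+\sqrt{2N/n_u}.$$
Since $\epsilon$ and $\theta^*$ are arbitrary, Lemma 1 gives $\mathbb E\mathcal R(f)\to\mathcal R_{\rm Bayes}$. ∎
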